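# Learning from Nonignorable Missing Data without Complete Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an arbitrary distribution on $n$ discrete entries from samples in which entries are missing not at random. Given the data, each entry is recorded independently, with a probability that is at least $\alpha$, depends on at most $d$ other entries, and varies by a factor of at most $\Gamma$.

Mohan, Pearl and Tian (NeurIPS 2013) proved that the distribution is identifiable in this model. Their formula reweights the fully recorded samples, which can be exponentially rare. We show that whether this cost is avoidable depends on $\Gamma$. For constant $d$, $\alpha$, $\Gamma$ and alphabet size:

1. **[All graphs]** If $\Gamma<d/(d-1)$, any marginal on $k$ entries can be learned to accuracy $\varepsilon$ from $(2^k/\varepsilon)^{O(1)}\log n$ samples in polynomial time. The missingness mechanism and its dependency graph may be unknown.
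2. **[Forests]** If the graph is a known forest, $(2^k/\varepsilon)^{O(1)}$ samples suffice whenever $\Gamma<(d+1)/(d-1)$.
3. **[Lower bound]** If $\Gamma>(d+1)/(d-1)$ and $\alpha\Gamma<1/2$, estimating the mean of one bit can require $\exp(n^{\Omega(1)})$ samples, even for a known mechanism on a tree.

On acyclic graphs whose entries have polylogarithmically many bits, the lower bound rises to $\exp(n/\operatorname{polylog} n)$. The threshold is therefore exact for forests. For general graphs, we determine the critical value of $\Gamma-1$ within a factor of two.

## 1 Introduction

The reason that a value is absent from a data set is often related to other values, which may themselves be absent. A patient's blood pressure can affect whether her cholesterol is measured, and her weight can affect whether her blood pressure is measured. Averaging the recorded cholesterol levels then gives a biased answer. Correcting the bias requires blood pressures, correcting those requires weights, and so on. With hundreds of variables, this chain of corrections can reach the whole record.

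Data of this kind are called *missing not at random*, or *nonignorable*, following Rubin [Rub76]. Mohan, Pearl and Tian [MPT13] used graphs to describe when the underlying distribution is still determined. We work in a basic model of their theory, often called the *block-parallel* model. A vector $X\in\Sigma^n$ is drawn from an arbitrary distribution $P$. Given $X$, independent bits $R_1,\dots,R_n$ decide which entries are recorded. The *propensity* $\pi_j(x)=\Pr[R_j=1\mid X=x]$ depends only on a set $A_j$ of entries other than $j$. A sample consists of $R$ and the recorded entries.

The law of a sample determines $P$, because

$$
\pi_j(x)=\Pr[R_j=1\mid X_{A_j}=x_{A_j},\,R_{A_j}=\mathbf 1],
\qquad
P(x)=\frac{\Pr[X=x,\,R=\mathbf 1]}{\prod_j\pi_j(x)}. \tag{1}
$$

The second identity uses *complete cases*, the samples in which everything is recorded. If each of 500 entries is recorded with probability at most $0.9$, a complete case has probability below $10^{-22}$. So (1) leaves open whether the following tasks can be carried out with polynomially many samples.

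1. **(Marginals)** Given a set $S$ of $k$ entries and a function $f:\Sigma^S\to[-1,1]$, estimate $\mathbf E f(X_S)$, with no assumption on $P$.
2. **(Distribution learning)** Given that $P$ is a Bayesian network on a known sparse graph, learn it in total variation distance.

We show that the first task has a phase transition in the strength with which the data influence their own missingness. Below it, the sample size is essentially independent of $n$, and the second task can be solved in polynomial time. Above it, even one mean can cost nearly as much as waiting for a complete case.

## 2 Our Contributions

The *dependency graph* $G$ has vertex set $[n]$ and an arc $j\to c$ for each $c\in A_j$. We call the members of $A_j$ the *children* of $j$. Thus an entry points to the entries needed to correct it. We call $G$ a *forest* if it has no cycle when directions are ignored. Two opposite arcs count as a cycle.

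**Assumption 2.1 (Local mechanism).** The indicators $R_j$ are independent given $X$. Each $\pi_j$ depends only on $x_{A_j}$, where $j\notin A_j$ and $|A_j|\le d$.

The next assumption concerns one entry at a time. It allows complete cases to be exponentially rare.

**Assumption 2.2 (Positivity and strength).** For some $\alpha\in(0,1]$ and $\Gamma>1$, all $j,x,x'$ satisfy $\pi_j(x)\ge\alpha$ and $\pi_j(x)\le\Gamma\,\pi_j(x')$.

We call a mechanism satisfying both assumptions a *$(d,\alpha,\Gamma)$-mechanism*. Throughout, $d,k\ge1$, $\varepsilon,\delta\in(0,1/2)$, and

$$
\kappa=\frac{\Gamma-1}{\Gamma+1},\qquad B=\left(\frac{2^k}{\varepsilon}\right)^{\log_2(2/\alpha)}.
$$

### 2.1 Algorithms

Our algorithms are given $d,\alpha,\Gamma$ and receive independent samples generated by an unknown $P$ and an unknown $(d,\alpha,\Gamma)$-mechanism. Implicit constants in the upper bounds depend only on $d$, $\Gamma$ and $|\Sigma|$.

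**Theorem 2.3 (All graphs).** *Suppose $d(1-1/\Gamma)<1$, that is, $\Gamma<d/(d-1)$. There is an algorithm that, given a set $S$ of size $k$ and $f:\Sigma^S\to[-1,1]$, estimates $\mathbf Ef(X_S)$ within $\varepsilon$ with probability $1-\delta$. It does not need to know $G$. It takes $B^{O(1)}\log(n/\delta)$ samples and $(nB)^{O(1)}\log(1/\delta)$ time. If $G$ is known, $B^{O(1)}\log(1/\delta)$ samples suffice.*

The graph may have cycles, and one entry may affect any number of indicators. When $d=1$, the theorem covers every $\Gamma$. On forests, the range of $\Gamma-1$ can be doubled.

**Theorem 2.4 (Forests).** *Suppose $G$ is a known forest and $d\kappa<1$, that is, $\Gamma<(d+1)/(d-1)$. Then the task in Theorem 2.3 can be solved with $B^{O(1)}\log(1/\delta)$ samples and $(nB)^{O(1)}\log(1/\delta)$ time.*

Both bounds are polynomial in $1/\varepsilon$, so they also yield guarantees for the whole distribution.

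**Corollary 2.5.** *Assume the hypotheses of either theorem. Let $P$ be a Bayesian network on a known acyclic graph of in-degree at most $\Delta$, which need not be related to $G$. With $(2^\Delta n/\varepsilon)^{O(\log(2/\alpha))}\log(1/\delta)$ samples and time, one can find a Bayesian network $\widehat P$ such that $d_{\rm TV}(P,\widehat P)\le\varepsilon$ with probability $1-\delta$.*

### 2.2 Lower Bounds

A two-entry example shows how bias can be concealed. Let $X_2$ be a sign of mean $\kappa$, recorded with a constant probability. Record $X_1$ with probability proportional to $1/(1+\kappa X_2)$. Given $R_1=1$, the sign $X_2$ is uniform. The hypotheses $X_1=X_2$ and $X_1=-X_2$ therefore look identical unless both entries are recorded, although they give $X_1$ the means $\kappa$ and $-\kappa$.

Repeating this along a path multiplies the concealed bias by $\kappa$ at each step. Branching into $d$ children multiplies a small bias by nearly $d$. When $d\kappa>1$, the bias survives indefinitely.

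**Theorem 2.6.** *Fix $d\ge2$, $\Gamma>(d+1)/(d-1)$, and $\alpha>0$ with $d(\alpha\Gamma)^{d-1}<1$. There are constants $\varepsilon_0,c,C>0$ such that the following holds for all large $n$. For some $(d,\alpha,\Gamma)$-mechanism on $n$ entries, which is known to the learner, estimating the mean of a specified $\pm1$ entry within $\varepsilon_0$ with probability $2/3$ for every $P$ requires:*

1. *at least $\exp(n^c)$ samples, where $G$ is a forest and all entries are binary;*
2. *at least $\exp(n/\log^C n)$ samples, where $G$ has no directed cycle and each entry has at most $\log^C n$ bits.*

The condition on $\alpha$ holds whenever $\alpha\Gamma<1/2$. For large $d$ and $\Gamma=1+3/d$, it even allows each entry to be missing with probability only $O((\log d)/d)$.

Part 1 matches the threshold of Theorem 2.4. Part 2 is optimal up to the logarithmic factors in the exponent, since weighting complete cases by a known mechanism gives variance at most $\alpha^{-n}$. If we write $\Gamma=e^{2J}$, the threshold reads $d\tanh J=1$. This is the critical point of the Ising model on the $d$-ary tree [Lyo89].

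Below the threshold, the exponent of $1/\varepsilon$ in our bounds has the correct order $\log(1/\alpha)$ as $\alpha\to0$.

**Proposition 2.7.** *Let $\Gamma>1$, $\alpha\Gamma\le1$ and $L\ge1$. There is a known $(1,\alpha,\Gamma)$-mechanism on $L+1$ binary entries for which estimating one mean with error less than $\kappa^L$, with probability $2/3$, requires at least $(\alpha\Gamma)^{-L}/3$ samples.*

We do not resolve general graphs in the window $d/(d-1)\le\Gamma\le(d+1)/(d-1)$. Our algorithms also do not cover indicators that remain dependent given $X$.

### 2.3 Previous Work

Most work on graphical models of missing data concerns identification. After [MPT13], Bhattacharya, Nabi, Shpitser and Robins [BNSR19] gave more general identification procedures. Nabi, Bhattacharya and Shpitser [NBS20] then characterized the missing data graphs that identify the joint law of $(X,R)$. Our model meets their criterion and lies inside the no-self-censoring model [Shp16, SR17]. Theorem 2.6 therefore rules out a general polynomial sample bound for those classes too.

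For estimation, the closest results are those of Malinsky, Shpitser and Tchetgen Tchetgen [MST22] and of Guo and Nabi [GN26]. The former construct semiparametric estimators, assuming that the probability of a complete case is bounded below. The latter, like us, leave $P$ unrestricted. They select the propensities needed for a given functional and build estimators by inverse probability weighting [HT52]. Both papers allow more general mechanisms than we do, and both give large-sample guarantees for a fixed number of entries. In our model, exact inverse weighting involves every entry reachable from $S$, which may be all $n$ of them. We know of no earlier polynomial upper bound or superpolynomial lower bound for this problem.

Polynomial guarantees in high dimension are available when erasures are independent of the data. Examples include Ising models [GKK19] and lossy population recovery [DRWY12, MS13, PSW17]. In the other direction, a bound on the variation of the propensity, with no graphical restriction, gives only partial identification [AL13]. Verchand, Pensia, Haque and Kuditipudi [VPHK26] study statistical and computational limits in related models.

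Several of our tools have precedents:

- Bounded approximate inverses, and the signed measures dual to them, are standard in population recovery [DRWY12, MS13, PSW17].
- Our selection of propensities is a pairwise comparison in the style of [DL01].
- The lower bound uses the composition of dual polynomials by which Bun and Thaler [BT15] amplify hardness. It alternates AND and OR steps, as in Valiant's amplification [Val84].
- The forest algorithm truncates a power series at logarithmic degree, as in the interpolation method for partition functions [Bar16, PR17].

## 3 Preliminaries

**Notation.** For a set $I$ of vertices, $A(I)=\bigcup_{j\in I}A_j$. For a fixed mechanism, $P^{\rm obs}$ denotes the law of one sample. Running times count arithmetic operations. We use Hoeffding's inequality and the following standard fact: distinguishing two laws $Q,Q'$ with success probability $2/3$ requires at least $1/(3d_{\rm TV}(Q,Q'))$ independent samples.

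**Percolation.** Suppose every vertex of $G$ is *open* or *closed*. The *cluster* of $S$ is the set of vertices reachable from $S$ along directed paths all of whose vertices are open. It may be empty. The *boundary* of a possible cluster $I$ is

$$\partial I=(S\cup A(I))\setminus I.$$

The cluster equals $I$ exactly when $I$ is open and $\partial I$ is closed.

**Lemma 3.1.** *Let $|S|=k$ and $m\ge1$. At most $2^{k+dm}$ possible clusters have fewer than $m$ vertices. If vertices are open independently, each with probability at most $\beta\in(0,1/d)$, then*

$$\Pr[\text{the cluster has at least }m\text{ vertices}]\le e^{k-\gamma m},\qquad \gamma=d\beta-1-\ln(d\beta)>0.$$

*Proof.* Repeatedly inspect the smallest uninspected vertex that lies in $S$ or is a child of a vertex already found open. While fewer than $m$ open vertices have been found, at most $k+dm$ vertices have become eligible. The clusters of size less than $m$ thus correspond to leaves of depth at most $k+dm$ in a binary decision tree. This proves the first claim.

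A larger cluster requires $m$ open vertices among the first $k+dm$ inspections. For $\lambda>0$, this has probability at most $\exp\big((k+dm)\beta(e^\lambda-1)-\lambda m\big)$. Take $e^\lambda=1/(d\beta)$. ∎

**The tree recursion.** For $\eta\in[0,1)$, define

$$
T(\eta)=\kappa\,\frac{(1+\eta)^d-(1-\eta)^d}{(1+\eta)^d+(1-\eta)^d}=\kappa\tanh(d\operatorname{artanh}\eta). \tag{2}
$$

The map $T$ is increasing and $T'(0)=d\kappa$. Also $T(\eta)\le d\kappa\eta$, because $\tanh$ is subadditive on $[0,\infty)$. This map drives both the lower bound and the forest algorithm.

## 4 Efficient Estimation

The complete-case weight $\prod_jR_j/\pi_j(X)$ has conditional mean one and vanishes unless $X_S$ is recorded. We look for a much smaller weight with nearly the same properties.

**Definition 4.1.** An *$(\varepsilon,M)$-weight* for $S$, under a given mechanism, is a function $W(x,r)$ such that:

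1. $W=0$ unless $r_S=\mathbf1$, and $W$ depends on $x$ only through the entries recorded in $r$;
2. $\big|\mathbf E[W(x,R)\mid X=x]-1\big|\le\varepsilon$ for every $x$;
3. $|W|\le M$, and $W$ involves $r_j$ and $\pi_j$ only for $j$ in a set $\mathcal J$ of at most $M$ vertices.

In our constructions, $\mathcal J$ is determined by $G$, $S$ and the numerical parameters.

### 4.1 Weights from percolation

We divide each factor $1/\pi_j$ into a constant and a remainder. Only the remainder requires the children of $j$.

**Lemma 4.2.** *If $d(1-1/\Gamma)<1$, every $(d,\alpha,\Gamma)$-mechanism has an $(\varepsilon,B^{O(1)})$-weight for $S$. It can be evaluated in time $B^{O(1)}$.*

*Proof.* Let $b_j=\max_x\pi_j(x)$. Take $\gamma$ from Lemma 3.1 with $\beta=1-1/\Gamma$, and set $m=\lceil(k+\ln(1/\varepsilon))/\gamma\rceil$. Define

$$
W(x,r)=\sum_{I}\ \prod_{j\in I}r_j\left(\frac1{\pi_j(x)}-\frac1{b_j}\right)\prod_{j\in\partial I}\frac{r_j}{b_j}, \tag{3}
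$$

where $I$ ranges over the possible clusters of $S$ with $|I|<m$, including the empty one.

The term indexed by $I$ vanishes unless all of $S\cup A(I)$ is recorded. In that case every propensity in the term can be evaluated. This gives property 1.

Fix $x$ and put $p_j=1-\pi_j(x)/b_j\in[0,\beta]$. By conditional independence,

$$
\mathbf E[W(x,R)\mid X=x]=\sum_I\prod_{j\in I}p_j\prod_{j\in\partial I}(1-p_j).
$$

This is the probability that the cluster has fewer than $m$ vertices when each $j$ is open independently with probability $p_j$. By Lemma 3.1 it lies in $[1-\varepsilon,1]$, which gives property 2.

There are at most $2^{k+dm}$ terms, and the decision tree in Lemma 3.1 lists them. Each term has at most $k+dm$ factors, all in $[0,1/\alpha]$. Property 3 therefore holds with $M=(4/\alpha)^{k+dm}=B^{O(1)}$. ∎

### 4.2 Learning the mechanism

Some configurations of $X_{A_j}$ may be rare, and some dependencies may be too weak to detect. We therefore approximate $\pi_j$ only on average under $P$, and do not try to recover $A_j$.

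**Lemma 4.3.** *Fix $j$ and $\xi\in(0,1/2)$. From $(\xi\alpha)^{-O(1)}\log(n/\delta)$ samples, in time polynomial in $n$ and $1/(\xi\alpha)$ per sample, one can find $\widehat A_j$ and $\widehat\pi_j$ that satisfy the conditions on $A_j$ and $\pi_j$ in Assumptions 2.1 and 2.2. With probability $1-\delta$,*

$$\mathbf E|\widehat\pi_j(X)-\pi_j(X)|\le\xi.$$

*If $A_j$ is known, one can take $\widehat A_j=A_j$ and replace $\log(n/\delta)$ by $\log(1/\delta)$.*

*Proof.* Set $\tau=\xi^2\alpha^{2d}/4$ and $Q=\lceil(\ln\Gamma)/\sqrt\tau\rceil$. A *candidate* consists of a set $A_g\subseteq[n]\setminus\{j\}$ of size at most $d$ and a function $g$ of $x_{A_g}$. Its values must lie in $\{\Gamma^{-i/Q}:i=0,1,\dots\}\cap[\alpha,1]$ and satisfy $\max g\le\Gamma\min g$. There are at most $n^d(\xi\alpha)^{-O(1)}$ candidates. If $A_j$ is known, we require $A_g=A_j$, and the factor $n^d$ disappears.

Round $\pi_j$ upward to the grid and call the result $g^*$. Rounding preserves the ratio bound, since real numbers that differ by at most the integer $Q$ have floors that differ by at most $Q$. Hence $g^*$ is a candidate, and $|g^*-\pi_j|\le1-\Gamma^{-1/Q}\le\sqrt\tau$.

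For candidates $g,h$, let

$$
D(g,h)=\mathbf E\Big[\mathbf 1\{R_{A_g\cup A_h}=\mathbf 1\}\big((R_j-g(X))^2-(R_j-h(X))^2\big)\Big].
$$

The integrand is observable and lies in $[-1,1]$. With the stated number of samples, all empirical averages $\widehat D(g,h)$ are within $\tau$ of $D(g,h)$, with probability $1-\delta$. Output a candidate $\widehat\pi_j$ minimizing $\max_h\widehat D(\widehat\pi_j,h)$.

Since $j\notin A_g\cup A_h$, conditional independence gives

$$
D(g,h)=\mathbf E\Big[\big((\pi_j-g)^2-(\pi_j-h)^2\big)\prod_{i\in A_g\cup A_h}\pi_i\Big],
$$

where the product lies in $[\alpha^{2d},1]$. In particular, $D(g^*,h)\le\tau$ for every $h$. It follows that $\widehat D(\widehat\pi_j,g^*)\le\max_h\widehat D(g^*,h)\le2\tau$, and so

$$
\alpha^{2d}\,\mathbf E(\pi_j-\widehat\pi_j)^2-\tau\le D(\widehat\pi_j,g^*)\le3\tau.
$$

Thus $\mathbf E(\pi_j-\widehat\pi_j)^2\le\xi^2$, and Cauchy–Schwarz finishes the proof. ∎

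**Lemma 4.4.** *Suppose an $(\varepsilon,M)$-weight for $S$ can be constructed for every $(d,\alpha,\Gamma)$-mechanism. Then $\mathbf Ef(X_S)$ can be estimated within $3\varepsilon$, with probability $1-\delta$, from $(M/(\varepsilon\alpha))^{O(1)}\log(n/\delta)$ samples. If $G$ is known, weights are needed only for mechanisms on $G$, and $\log(1/\delta)$ replaces $\log(n/\delta)$.*

*Proof.* Apply Lemma 4.3 with $\xi=\varepsilon/(2M^2)$ and total failure probability $\delta/2$. If $G$ is unknown, do this for every vertex. If $G$ is known, do it only for $j\in\mathcal J$ and set the other $\widehat\pi_j$ to $\alpha$. Let $\widehat W$ be the weight for the learned mechanism. Output the average of $f(X_S)\widehat W(X,R)$ over fresh samples. This quantity is observable by property 1.

Condition on the success of the first stage. Given $X$, draw auxiliary indicators $\widehat R$ from the learned mechanism. By property 2,

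$$\big|\mathbf E[f(X_S)\widehat W(X,\widehat R)]-\mathbf Ef(X_S)\big|\le\varepsilon.$$

Couple each pair $R_j,\widehat R_j$ using a common uniform random variable. Some pair with $j\in\mathcal J$ disagrees with probability at most $M\xi$. Replacing $\widehat R$ by $R$ therefore changes the expectation by at most $2M^2\xi=\varepsilon$. Finally, $O(M^2\varepsilon^{-2}\log(1/\delta))$ fresh samples make the sampling error at most $\varepsilon$, with probability $1-\delta/2$. ∎

*Proof of Theorem 2.3.* Combine Lemmas 4.2 and 4.4, with $\varepsilon/3$ in place of $\varepsilon$. Both $1/\varepsilon$ and $1/\alpha$ are at most $B$, which gives the sample bounds. The time bound follows from Lemmas 4.2 and 4.3. ∎

*Proof of Corollary 2.5.* Let $F_i$ consist of node $i$ and its parents $\mathrm{pa}(i)$ in the Bayesian network. Estimate every probability in every marginal $P_{F_i}$ within $\varepsilon/(2n|\Sigma|^{\Delta+1})$. Let $\widetilde P_i$ be a probability vector nearest in $\ell_1$ to the estimates for $F_i$. Then $d_{\rm TV}(P_{F_i},\widetilde P_i)\le\varepsilon/(2n)$.

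Define $\widehat P$ using the conditionals of the $\widetilde P_i$, chosen arbitrarily where they are undefined. By the triangle inequality,

$$
\mathbf E_{P}\,d_{\rm TV}\big(P(X_i\mid X_{\mathrm{pa}(i)}),\,\widetilde P_i(X_i\mid X_{\mathrm{pa}(i)})\big)\le2\,d_{\rm TV}(P_{F_i},\widetilde P_i)\le\varepsilon/n.
$$

Couple the two networks in topological order. The first disagreement occurs at node $i$ with probability at most $\varepsilon/n$, so $d_{\rm TV}(P,\widehat P)\le\varepsilon$. ∎

## 5 Lower Bound

We first reduce the construction of two hard distributions to the construction of one polynomial.

### 5.1 From polynomials to distributions

Let $H$ be a directed graph on a vertex set $V$, with a root $o$ that has no incoming arc. A set $K\subseteq V$ is *rooted* if it contains $o$ and each of its vertices is reachable from $o$ within $K$.

Every function $q:\{\pm1\}^V\to\mathbb R$ has a unique multilinear expansion. Its *monomials* are the sets $U$ for which $\prod_{j\in U}s_j$ has a nonzero coefficient. Write $\mathbf E_\kappa$ for expectation over independent signs $s_j$ of mean $\kappa$.

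**Definition 5.1.** A nonzero function $q$ is an *$L$-witness* if each of its monomials contains a rooted set of size at least $L$. The *bias* of a nonzero function $q$ is $\eta(q)=\mathbf E_\kappa q/\mathbf E_\kappa|q|$.

**Lemma 5.2.** *Let $q$ be an $L$-witness on $H$, and let $\alpha\Gamma\le1$. Form $G$ by attaching new leaves so that every vertex in $V$ has a child. Let $\mathcal E$ be the event that, for some rooted $K\subseteq V$ of size at least $L$, all children in $G$ of all vertices of $K$ are recorded. There are a mechanism on $G$, with propensities in $\{\alpha,\alpha\Gamma\}$, and distributions $P_+,P_-$ such that*

$$
\mathbf E_{P_\pm}X_o=\pm\eta(q),\qquad d_{\rm TV}(P_+^{\rm obs},P_-^{\rm obs})\le\max_x\Pr[\mathcal E\mid X=x].
$$

*The entry $X_o$ is a sign. Every other entry has one bit per incoming arc.*

*Proof.* For each arc $j\to c$, store a sign $\sigma_{jc}$ in entry $c$. For $j\in V$, set

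$$
s_j=\prod_{c\in A_j}\sigma_{jc},\qquad \pi_j=\frac{\alpha(1+\kappa)}{1+\kappa s_j}\in\{\alpha,\alpha\Gamma\}.
$$

The new leaves have propensity $\alpha$. Define

$$
P_\pm(x_o,\sigma)\ \propto\ \big(|q(s)|\pm x_o\,q(s)\big)\prod_{j\in V}(1+\kappa s_j). \tag{4}
$$

These masses are nonnegative. Summing over $x_o$ shows that the two normalizing constants agree. The map $\sigma\mapsto s$ is onto and has fibers of equal size, so $\mathbf E_{P_\pm}X_o=\pm\eta(q)$.

Fix a pattern $r\notin\mathcal E$ and values for its recorded entries. The difference between the two probabilities of this observation is proportional to

$$
\sum_{\text{unrecorded signs}}x_o\,q(s)\prod_{j\in V}\phi_j(s_j),
\qquad
\phi_j(s_j)=(1+\kappa s_j)\,\pi_j^{r_j}(1-\pi_j)^{1-r_j}. \tag{5}
$$

If $r_o=0$, the sum over $x_o$ is zero.

Suppose $r_o=1$. Expand $q$, fix a monomial $U$, and take a rooted set $K\subseteq U$ with $|K|\ge L$. Since $r\notin\mathcal E$, some vertex of $K$ has an unrecorded child. Choose such a vertex $j$ at minimum distance from $o$ within $K$, and let $c$ be its unrecorded child.

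The entry $j$ is recorded: either $j=o$, or its predecessor on a shortest path in $K$ has all its children recorded. Hence $\phi_j$ is the constant $\alpha(1+\kappa)$. Flipping the unrecorded sign $\sigma_{jc}$ negates $s_j$ and changes no other $s_i$. It therefore negates the monomial and leaves all other factors in (5) unchanged. The contribution of $U$ is zero.

The two sample laws thus agree outside $\mathcal E$. Their total variation distance is at most the average of their probabilities of $\mathcal E$. ∎

Entries of different lengths can be padded to a common alphabet with bits that the mechanism ignores. Zeros in (4) are not essential. Mixing both distributions equally with the uniform distribution gives them full support, and halves both the difference in means and the total variation distance.

*Proof of Proposition 2.7.* Let $H$ be a directed path on $L$ vertices, attach one leaf at its end, and take $q=\prod_js_j$. Then $\eta(q)=\kappa^L$. The event $\mathcal E$ requires $L$ specified entries to be recorded, so it has conditional probability at most $(\alpha\Gamma)^L$. An estimate with error less than $\kappa^L$ distinguishes $P_+$ from $P_-$. ∎

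### 5.2 Amplifying witnesses

Multiplying functions on disjoint variables multiplies their biases. The next operation increases the bias. Write $q^+=\max(q,0)$ and $q^-=\max(-q,0)$.

**Lemma 5.3.** *Let $q_1,\dots,q_w$ be functions on disjoint sets of variables, each with bias $\eta\in(0,1)$. Define*

$$\operatorname{OR}(q_1,\dots,q_w)=\prod_iq_i^+-\prod_iq_i^-.$$

*This function has bias $\tanh(w\operatorname{artanh}\eta)$. Each of its monomials contains a monomial of some $q_i$.*

*Proof.* The two products have disjoint supports, so the absolute value of their difference is their sum. We have $\mathbf E_\kappa q_i^\pm=\tfrac12(1\pm\eta)\mathbf E_\kappa|q_i|$. By independence, the bias is

$$\frac{(1+\eta)^w-(1-\eta)^w}{(1+\eta)^w+(1-\eta)^w}=\tanh(w\operatorname{artanh}\eta).$$

For the second claim, use the identity

$$
\prod_iq_i^+-\prod_iq_i^-=\sum_i\Big(\prod_{l<i}q_l^-\Big)\,q_i\,\Big(\prod_{l>i}q_l^+\Big).
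$$

The $i$th summand is $q_i$ times a function of other variables. ∎

**Lemma 5.4.** *Suppose $d\kappa>1$. There are constants $\eta_0>0$ and $C_0$ with the following property. For every $u\ge0$ there are a rooted tree $H_u$ with at most $d$ children per vertex, a labeling of its leaves by $\{0,1\}^u$, and a function $q_u$ such that:*

1. *$H_u$ has at most $C_0^u$ vertices;*
2. *$\eta_0\le\eta(q_u)\le\kappa$;*
3. *every monomial of $q_u$ contains a rooted set that includes a leaf of every label.*

*Proof.* Since $T'(0)>1$, we can choose $\lambda>1$ and $\eta_0\in(0,\kappa]$ with $T(\eta)\ge\lambda\eta$ on $[0,\eta_0]$. By monotonicity, $T(\eta)\ge\min(\lambda\eta,\eta_0)$ on $[0,1)$. Fix an integer $h$ with $\lambda^h\kappa\eta_0\ge1$.

Let $H_0$ be a single vertex $o$ with the empty label, and let $q_0=s_o$. We use two operations on a tree whose function has bias $\eta$.

- **AND step.** Join two disjoint copies under a new root $v$. Prefix the labels in the first copy by $0$ and those in the second by $1$. Take $s_v$ times the product of the two functions. The new bias is $\kappa\eta^2$.
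- **OR step.** Join $d$ disjoint copies under a new root $v$, keeping their labels. Take $s_v$ times the OR of the $d$ functions. By Lemma 5.3, the new bias is $T(\eta)$.

Obtain $(H_{u+1},q_{u+1})$ from $(H_u,q_u)$ by one AND step followed by $h$ OR steps. The size grows by a factor of at most $C_0=3(d+1)^h$. The bias is at most $\kappa$ and at least $\min(\lambda^h\kappa\eta_0^2,\eta_0)=\eta_0$.

After an AND step, every monomial contains the new root and a monomial from each copy, so it reaches all the extended labels. After an OR step, it contains the new root and a monomial from some copy, which already reaches all labels. This proves property 3 by induction. ∎

*Proof of Theorem 2.6.* For part 1, take $H=H_u$ and $q=q_u$. This is an $L$-witness with $L=2^u$, on $L^{O(1)}$ vertices, with bias at least $\eta_0$.

For part 2, fix $L$ and let $w=2^u$ be the least power of two with $w\ge\ln(4L)/(2\eta_0)$. Build $H$ in layers $0,\dots,L$. Layer $0$ is one copy of $H_u$, and its root is $o$. Each later layer has $w$ copies, indexed by $\{0,1\}^u$. For $i<L$, add an arc from every leaf labeled $a$ in layer $i$ to the root of copy $a$ in layer $i+1$.

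Write $q^{(0)}$ for the function of layer $0$, and $q^{(i,a)}$ for that of copy $a$ in layer $i$. Set

$$q=q^{(0)}\prod_{i=1}^L\operatorname{OR}\big(q^{(i,a)}:a\in\{0,1\}^u\big).$$

In each layer, a monomial of $q$ contains a set that is rooted in one copy and reaches every label. The set in layer $i$ has an arc to the root of every copy in layer $i+1$. The union of these sets is therefore rooted at $o$, and $q$ is an $L$-witness. Moreover,

$$
\eta(q)\ge\eta_0\tanh(w\eta_0)^L\ge\eta_0\big(1-2Le^{-2w\eta_0}\big)\ge\eta_0/2.
$$

The graph has at most $(1+Lw)C_0^u=L(\log L)^{O(1)}$ vertices. Each vertex has at most $wC_0^u=(\log L)^{O(1)}$ incoming arcs.

In both cases, attach new leaves until every vertex of $H$ has exactly $d$ children, and apply Lemma 5.2. Call a child *private* if it has only one incoming arc. Every vertex of $H$ has at least $d-1$ private children. Declare it open if all its private children are recorded, and declare the new leaves closed.

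Given $X$, the vertices are open independently, each with probability at most $(\alpha\Gamma)^{d-1}<1/d$. On $\mathcal E$, the cluster of $o$ has at least $L$ vertices. Lemma 3.1 gives

$$d_{\rm TV}(P_+^{\rm obs},P_-^{\rm obs})\le e^{1-\gamma L}$$

for a constant $\gamma>0$. An estimate within $\varepsilon_0=\eta_0/4$ distinguishes $P_+$ from $P_-$, so it requires at least $e^{\gamma L-1}/3$ samples.

Finally, take the largest construction with at most $n$ entries, and add isolated independent entries to reach $n$. This gives $L=n^{\Omega(1)}$ in part 1 and $L\ge n/(\log n)^{O(1)}$ in part 2. In part 1 each vertex has at most one incoming arc, so all entries are binary. ∎

## 6 Estimation on Forests up to the Threshold

We now prove Theorem 2.4. In (3), each propensity is compared with its maximum, which keeps all terms nonnegative. Here we compare it with the midpoint of its allowed range. Some terms become negative, but disjoint subtrees are conditionally independent, and this lets us control the cancellations.

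### 6.1 Reduction to disjoint rooted trees

Let $U$ be the set of vertices reachable from $S$. The graph induced on $U$ has at most $|U|-1$ arcs, and every vertex of $U\setminus S$ has at least one incoming arc in it. Hence at most $k-1$ of those vertices have two or more. Add them to $S$, so that $|S|\le2k$. A weight for the enlarged set is also a weight for the original set.

Put $A'_j=A_j\setminus S$. With these children, $U$ is a disjoint union of trees rooted at the members of $S$. For $j\in U$, define

$$
c_j=\frac{2}{(1+\Gamma)\min_x\pi_j(x)},\qquad t_j(x)=1-c_j\pi_j(x)\in[-\kappa,\kappa],
$$

$$
\Phi_j(Z)=R_j\Big(c_j+\Big(\frac1{\pi_j(x)}-c_j\Big)Z\Big).
$$

Throughout this section $x$ is fixed, and $\mathbf E$ denotes expectation over $R$ given $X=x$. Both $c_j$ and $1/\pi_j$ lie in $(0,1/\alpha]$. If $Z$ is independent of $R_j$, then

$$
\mathbf E\Phi_j(Z)-1=t_j\,(\mathbf EZ-1),\qquad |\Phi_j(Z)|\le\frac{1+|Z|}{\alpha}. \tag{6}
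$$

### 6.2 Construction of the weights

We first reduce the error to a small constant, using a constant number of levels. Let $\theta_0=\kappa$ and $\theta_{\ell+1}=T(\theta_\ell)$. Set $\nu_\ell=\frac12\big((1+\theta_\ell)^d+(1-\theta_\ell)^d\big)\ge1$, and define

$$
Y_j^{(0)}=\Phi_j(0),\qquad Y_j^{(\ell+1)}=\Phi_j\Big(\nu_\ell^{-1}\prod_{c\in A'_j}Y_c^{(\ell)}\Big).
$$

Empty products equal one.

**Lemma 6.1.** *For all $j$, $\ell$ and $x$, we have $|\mathbf EY_j^{(\ell)}-1|\le\theta_\ell\le(d\kappa)^\ell$.*

*Proof.* The case $\ell=0$ follows from (6). For the inductive step, the factors $Y_c^{(\ell)}$ involve disjoint sets of indicators, none containing $R_j$. Their product therefore has mean in $[(1-\theta_\ell)^d,(1+\theta_\ell)^d]$. The midpoint of this interval is $\nu_\ell$. By (2) and (6), the error at the next level is at most $T(\theta_\ell)$. The last inequality follows from $T(\eta)\le d\kappa\eta$. ∎

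Taking $\ell$ of order $\log(1/\varepsilon)$ would already remove the dependence on $n$. This approach also works at $d\kappa=1$, where $T(\eta)<\eta$ for $\eta>0$ forces $\theta_\ell\to0$. However, the bound on the size of these weights is doubly exponential in $\ell$. To obtain a polynomial bound, we fix $\ell$ and correct the remaining error by a power series.

**Lemma 6.2.** *If $d\kappa<1$, every $(d,\alpha,\Gamma)$-mechanism on a forest has an $(\varepsilon,B^{O(1)})$-weight for $S$. After $O(n)$ preprocessing, it can be evaluated in time $B^{O(1)}$.*

*Proof.* Choose $\rho\in(1,2]$ with $\rho d\kappa<1$. Then choose $\zeta\in(0,1)$ small enough, and $\ell$ large enough, that

$$3\theta_\ell+\rho\kappa\big((1+\zeta)^d-1\big)\le\zeta. \tag{7}$$

These choices depend only on $d$ and $\Gamma$. Write $Y_j=Y_j^{(\ell)}$. Starting from the leaves, define polynomials in a complex variable $z$ by

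$$
W_j(z)=(1-z)Y_j+z\,\Phi_j\Big(\prod_{c\in A'_j}W_c(z)\Big).
$$

For an integer $m$ chosen below, let

$$W=\sum_{i=0}^{m-1}[z^i]\prod_{j\in S}W_j(z),$$

where $[z^i]$ extracts the coefficient of $z^i$. We check the three properties in Definition 4.1.

*Property 1.* Every $Y_j^{(\ell')}$ and every $W_j(z)$ vanishes when $R_j=0$. In particular, $W=0$ unless $S$ is recorded. Suppose $S$ is recorded. If some member of $A'_j$ is missing, each argument supplied to $\Phi_j$ is zero, and $\Phi_j(0)=c_jR_j$ does not involve $x$. Otherwise all of $A_j$ is recorded, and $\pi_j(x)$ can be evaluated. By induction from the leaves, $W$ uses only recorded entries.

*Property 2.* Put $g_j(z)=\mathbf EW_j(z)$. Independence of the subtrees and (6) give

$$
g_j(z)-1=(1-z)(\mathbf EY_j-1)+z\,t_j\Big(\prod_{c\in A'_j}g_c(z)-1\Big).
$$

Induction from the leaves shows that $g_j(1)=1$. With Lemma 6.1 and (7), it also shows that $|g_j(z)-1|\le\zeta$ for $|z|\le\rho$.

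Thus $g=\prod_{j\in S}g_j$ satisfies $g(1)=1$ and $|g(z)|\le4^k$ on that disc. By Cauchy's estimate,

$$
|\mathbf EW-1|\le\sum_{i\ge m}\big|[z^i]g\big|\le\frac{4^k\rho^{-m}}{1-1/\rho}.
$$

This is at most $\varepsilon$ for some $m=O(k+\log(1/\varepsilon))$.

*Property 3.* Since $\ell$ is constant, (6) gives $|Y_j|\le M_0$ for some $M_0=(2/\alpha)^{O(1)}$. Set $M_1=2M_0+1$ and $\rho_0=\alpha/(1+M_1^d)\le1/2$. For $|z|\le\rho_0$, induction from the leaves gives

$$|W_j(z)|\le2M_0+\rho_0(1+M_1^d)/\alpha=M_1.$$

Cauchy's estimate on this smaller disc yields $|W|\le M_1^{2k}\rho_0^{-m}=B^{O(1)}$.

The coefficient $[z^i]W_j$ involves indicators and propensities only within distance $i+\ell$ of $j$. Hence $W$ involves at most $2k(d+1)^{m+\ell}=B^{O(1)}$ vertices. Evaluating the recursion on those vertices, modulo $z^m$, gives the time bound. ∎

*Proof of Theorem 2.4.* Apply the known-graph case of Lemma 4.4 to the weights of Lemma 6.2, with $\varepsilon/3$ in place of $\varepsilon$. ∎

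## References

[AL13] P. M. Aronow and D. K. K. Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 2013.

[Bar16] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[BNSR19] R. Bhattacharya, R. Nabi, I. Shpitser and J. M. Robins. Identification in missing data models represented by directed acyclic graphs. *UAI*, 2019.

[BT15] M. Bun and J. Thaler. Hardness amplification and the approximate degree of constant-depth circuits. *ICALP*, 2015.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DRWY12] Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction access. *ITCS*, 2012.

[GKK19] S. Goel, D. M. Kane and A. R. Klivans. Learning Ising models with independent failures. *COLT*, 2019.

[GN26] A. Guo and R. Nabi. Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969, 2026.

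[HT52] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 1952.

[Lyo89] R. Lyons. The Ising model and percolation on trees and tree-like graphs. *Communications in Mathematical Physics*, 1989.

[MPT13] K. Mohan, J. Pearl and J. Tian. Graphical models for inference with missing data. *NeurIPS*, 2013.

[MS13] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[MST22] D. Malinsky, I. Shpitser and E. J. Tchetgen Tchetgen. Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. *Journal of the American Statistical Association*, 2022.

[NBS20] R. Nabi, R. Bhattacharya and I. Shpitser. Full law identification in graphical models of missing data: completeness results. *ICML*, 2020.

[PR17] V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 2017.

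[PSW17] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[Rub76] D. B. Rubin. Inference and missing data. *Biometrika*, 1976.

[Shp16] I. Shpitser. Consistent estimation of functions of data missing non-monotonically and not at random. *NeurIPS*, 2016.

[SR17] M. Sadinle and J. P. Reiter. Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*, 2017.

[Val84] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.

[VPHK26] K. A. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
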